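# Semi-parametric regression on curves: Additivity yields efficiency gains when the curves outnumber the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive structure in the nonparametric part of a partially linear model increases the information about the parametric part. We ask whether this gain survives when, within each of $N$ groups, the $d$ nonparametric covariates are increasing functions of one another. We show that the threshold is $N=d+1$. For almost every smooth design with $N>d$, the Fisher information for smooth parametric covariates is positive definite whenever the parameter is identified. Interactions and group effects, for which the unstructured model has zero information, can then be estimated at the $\sqrt n$ rate. The gain can vanish entirely if $N\le d$, and for every $N$ if the curves are only Lipschitz. A penalized least squares estimator attains the information bound under Gaussian errors.

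## 1. Introduction

Yu, Mammen and Park [19] computed how much information is gained by modeling the nonparametric part of a partially linear model additively. The gain is greatest when the parametric covariates are non-additive functions of the nonparametric ones, because the unstructured model then has no information at all. Their estimation theory requires every pair of nonparametric covariates to have a joint density bounded away from zero. In this paper we study the opposite extreme, in which the covariates lie on finitely many increasing curves. We show that the gain typically survives as soon as there are more curves than covariates.

We observe i.i.d. copies of $(Y,\mathbf X,\mathbf Z)$, with $\mathbf X\in\mathbb R^p$, $\mathbf Z\in[0,1]^d$ and $d\ge2$. We compare the models

$$Y=\mathbf X^\top\beta+m(\mathbf Z)+\epsilon \tag{1}$$

and

$$Y=\mathbf X^\top\beta+m_1(Z_1)+\cdots+m_d(Z_d)+\epsilon, \tag{2}$$

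where the intercept is absorbed in the functions. The design has the form

$$\mathbf Z=\phi_W(T)=(\phi_{W1}(T),\dots,\phi_{Wd}(T)), \tag{3}$$

with a group label $W\in\{1,\dots,N\}$, a scalar $T\in[0,1]$ and increasing maps $\phi_{ij}$ of $[0,1]$ onto itself. For instance, $T$ may be time and the $Z_j$ cumulative exposures that follow one of $N$ schedules. With $d=2$, $Z_1$ may be a score and $Z_2$ its population rank within the group. The latter is also the design of a control function regression [12] with a discrete instrument.

Within a group, (3) is an extreme case of concurvity [3]. The additive functions need not form a closed space, and the information depends on their closure. Thus a parameter can be identified and still have zero information. Our main result rules this out for smooth parametric covariates and almost every smooth design with $N>d$.

Existing theory for (2) and for additive regression works with joint densities of the covariates, or with a positive angle between the component spaces; see [2, 10, 18] and, more recently, [6]. The first condition always fails under (3), and the second can fail too. The closest work on the design (3) concerns identification. Torgovitsky [16] and D'Haultfœuille and Février [4] identified triangular models with a discrete instrument by iterating the maps that carry one curve to another. In our model that reduction is available when $d=2$, but not when $d\ge3$. Newey and Stouli [13] compared the number of instrument values with the number of unknown functions, in a model where all these functions have the same argument. Density of the additive functions in $L_1$ is equivalent to extremality of the design among laws with the same marginals [5, 9]; see [1] for a survey. We know of no earlier result on the information under (3) for general $d$.

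The proof uses Hörmander's theorem on generators of rings of entire functions [8], whose link to Diophantine conditions appears in [14]. It also borrows the smoothing device of Nash and Moser [11], and Sternberg's idea of solving a functional equation formally at a fixed point and then removing the remainder by iteration [15].

## 2. Semi-parametric efficiency

We assume that $\epsilon$ is independent of $(\mathbf X,\mathbf Z)$, with variance $\sigma^2<\infty$ and a symmetric density $g$ of finite Fisher information $I_g$. We also assume $E|\mathbf X|^2<\infty$. Let $q$ be the law of $\mathbf Z$ and $\|\cdot\|$ the norm of $L_2(q)$. Let $\mathcal H$ be the space of sums $\sum_jm_j(z_j)$ with $Em_j(Z_j)^2<\infty$, and let $\bar{\mathcal H}$ be its closure.

Put $\xi=E(\mathbf X\mid\mathbf Z)$, and let $\eta$ be its componentwise projection onto $\bar{\mathcal H}$. As in [19], the information matrices in (2) and (1) are $I_g\Sigma$ and $I_g\Sigma_{\rm PL}$, where

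$$\Sigma=E(\mathbf X-\eta)(\mathbf X-\eta)^\top,\qquad \Sigma_{\rm PL}=E(\mathbf X-\xi)(\mathbf X-\xi)^\top .$$

The gain in a direction $v\in\mathbb R^p$ is therefore determined by

$$v^\top(\Sigma-\Sigma_{\rm PL})v=\inf_{m\in\mathcal H}\|v^\top\xi-m\|^2. \tag{4}$$

If $\Sigma$ is singular, $\beta$ has no regular $\sqrt n$-consistent estimator [17].

A function orthogonal to $\mathcal H$ defines a signed measure on the curves whose $d$ marginals vanish. This gives $d$ equations in $N$ unknown densities, which suggests that a gain is possible when $N>d$. The count is only a heuristic, because the equations evaluate the densities at different points. Theorem 3 shows that it can be wrong. We justify it under the following conditions.

**Assumptions A.**

**A1.** Each $\phi_{ij}$ is an increasing $C^\infty$ diffeomorphism of $[0,1]$. The density of $(W,T)$ is bounded away from zero and infinity, and $W$ is almost surely a function of $\mathbf Z$.

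**A2.** Put $c_{ij}=-\log\phi_{ij}'(0)$. Exactly one permutation $\pi$ of $\{1,\dots,d\}$ minimizes $\sum_{i\le d}c_{i\pi(i)}$. Moreover, for some $C$ and all $\zeta\in\mathbb C$,

$$\sum_I\big|\zeta^{1-d}\det(e^{-\zeta c_{ij}})_{i\in I,\,j\le d}\big|\ \ge\ C^{-1}(1+|\zeta|)^{-C}e^{-C|\operatorname{Re}\zeta|}. \tag{5}$$

The sum is over the $d$-element sets $I\subset\{1,\dots,N\}$, and the singularities at $\zeta=0$ are removable. The same conditions hold with $\phi'_{ij}(1)$ in place of $\phi_{ij}'(0)$.

**A3.** For every $b\in(0,1]^d$ other than $(1,\dots,1)$, there is an $i$ for which $\min_j\phi_{ij}^{-1}(b_j)$ is attained at a single $j$.

Condition A2 is a Diophantine condition on the directions of the curves at the two corners of the cube. For $d=2$, A3 says that no interior point lies on all the curves. We call $x\in L_2(q)$ *smooth* if each $x_i(t)=x(\phi_i(t))$ is $C^\infty$ on $[0,1]$.

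**Theorem 1.** *Let $N>d$ and assume A1–A3.*

*(i) The space $\bar{\mathcal H}$ has infinite codimension in $L_2(q)$.*

*(ii) Every smooth $x\in\bar{\mathcal H}$ belongs to $\mathcal H$. Its components $u_j$ are continuous on $(0,1)$ and, for every integer $r\ge1$,*

$$u_j(z)=\kappa_j\log z+p_{jr}(z)+O(z^r),\qquad z\to0,$$

*where the $p_{jr}$ are polynomials of degree less than $r$ and $\sum_j\kappa_j=0$. If $x_i(t)=\gamma_it^r+O(t^{r+1})$ for all $i$ and some $r\ge1$, then $(\gamma_i)_{i\le N}$ is a linear combination of the $d$ vectors $(\phi_{ij}'(0)^r)_{i\le N}$.*

*(iii) For every $w\in C_c^\infty(0,1)$ with $\int w=0$, there is a constant $C_w$ such that $|\int wm_j|\le C_w\|m\|$ for all $m=\sum_lm_l\in\mathcal H$ and all $j$.*

Part (ii) and (4) give the statistical conclusion.

**Corollary.** *Under the conditions of Theorem 1, suppose that the components of $\xi$ are smooth. Then the gain (4) is positive if and only if $v^\top\xi$ is not additive. The matrix $\Sigma$ is positive definite if and only if $\beta$ is identified in (2), that is, if and only if $v^\top\mathbf X\notin\mathcal H$ for all $v\neq0$.*

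We next show that the assumptions are generic. Given increasing $C^\infty$ diffeomorphisms $\phi_{ij}$ and $\theta\in\mathbb R^{N\times d}$, put

$$\phi_{ij}^\theta(t)=\phi_{ij}\big(\operatorname{logit}^{-1}(\operatorname{logit}t+\theta_{ij})\big).$$

We say that a property holds for *almost every design* if, for every array $\phi$, it holds for $\phi^\theta$ for Lebesgue almost every $\theta$. The law of $(W,T)$ is always taken as in A1. Starting from $\phi_{ij}(t)=t$, we obtain the *logistic design*

$$\operatorname{logit}Z_j=\operatorname{logit}T+\theta_{Wj}. \tag{6}$$

**Theorem 2.** *If $N>d$, then A1–A3 hold for almost every design.*

Some designs must be excluded. If all $\theta_{ij}$ in (6) are integers, a 1-periodic function of $\operatorname{logit}Z_1$ is also a function of $Z_2$, and Theorem 1(iii) fails. The next theorem shows that the inequality $N>d$ is sharp, and that smoothness of the curves matters.

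**Theorem 3.** *In each of the following cases $\bar{\mathcal H}=L_2(q)$, so that $\Sigma=\Sigma_{\rm PL}$ for every $\mathbf X$:*

*(i) $N\le d$, for the design (6) and almost every $\theta$;*

*(ii) $N=d=2$, for every design satisfying A1;*

*(iii) $d=2$ and any $N\ge2$, for some design that satisfies A1 except that the $\phi_{ij}$ are only bi-Lipschitz.*

Thus almost every design admits a gain if and only if $N>d$. For $3\le N\le d$, we do not claim that a gain is impossible for every design. All proofs are in the Appendix.

## 3. Semi-parametric efficient estimation

The efficient score involves $\eta$, which need not be a sum of square integrable components. We therefore use an estimator that requires no regularity of $\eta$. Let $\mathcal K$ be the Hilbert space of parameters $a=(\beta,m_1,\dots,m_d)$ with

$$\|a\|_{\mathcal K}^2=|\beta|^2+\sum_j\int_0^1(m_j^2+m_j'^2)<\infty .$$

Write $\mu_a(\mathbf x,\mathbf z)=\mathbf x^\top\beta+\sum_jm_j(z_j)$, and let $\hat a=(\hat\beta,\hat m_1,\dots,\hat m_d)$ minimize

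$$\sum_{i=1}^n\{Y^i-\mu_a(\mathbf X^i,\mathbf Z^i)\}^2+\|a\|_{\mathcal K}^2 .$$

This does not use the curves or the group labels. Efficiency of plug-in estimators with a penalty of this size was shown, in another problem, by Hirshberg, Maleki and Zubizarreta [7]. The following variant needs no condition on the law of $\mathbf Z$.

**Theorem 4.** *Assume that $\mathbf X$ is bounded and that the true parameter $a^0$ lies in $\mathcal K$. Let $\Psi$ be a linear functional with $\Psi(a)^2\le CE\mu_a^2$. Let $\rho$ be the element of the $L_2$ closure of $\{\mu_a\}$ for which $\Psi(a)=E\rho\mu_a$. Then*

$$\sqrt n\,\{\Psi(\hat a)-\Psi(a^0)\}\Rightarrow N(0,\sigma^2E\rho^2).$$

*In particular, if $\Sigma$ is positive definite, then $\sqrt n(\hat\beta-\beta^0)\Rightarrow N(\mathbf 0,\sigma^2\Sigma^{-1})$.*

For Gaussian errors this is the information bound. We do not treat adaptation to other error densities.

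Suppose that the conditions of Theorem 1 hold and $\Sigma$ is positive definite. Then both $\mathbf X^\top\beta$ and $\sum_jm_j$ have $L_2$ norm at most $C(E\mu_a^2)^{1/2}$. By Theorem 1(iii), Theorem 4 applies to the contrasts $\int wm_j$. Hence smoothly weighted average derivatives of each component are also estimable at the $\sqrt n$ rate.

## 4. Examples

Throughout, $N>d$ and A1–A3 hold. In the first two examples $\mathbf X$ is a function of $\mathbf Z$, so that $\Sigma_{\rm PL}=\mathbf O$.

*Interactions.* Let $X=Z_1Z_2$ and $a_{ij}=\phi_{ij}'(0)$. By Theorem 1(ii), the information is positive unless $(a_{i1}a_{i2})_i$ lies in the span of the vectors $(a_{ij}^2)_i$, $j\le d$. The polynomials $z_1z_2,z_1^2,\dots,z_d^2$ are linearly independent and $N\ge d+1$, so this happens only for a null set of slopes. The interaction is thus $\sqrt n$-estimable for almost every design.

*Group effects.* Let $\mathbf X$ consist of the indicators of groups $2,\dots,N$. If the function equal to $\gamma_i$ on curve $i$ lies in $\bar{\mathcal H}$, then Theorem 1(ii) gives

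$$\sum_j\kappa_j\log\frac{\phi_{ij}(t)}t+\sum_jp_{jd}(\phi_{ij}(t))=\gamma_i+O(t^d),\qquad\sum_j\kappa_j=0. \tag{7}$$

Letting $t\to0$ confines $\gamma$ to a space of dimension at most $d$ that contains the constants. Hence $\operatorname{rank}\Sigma\ge N-d$. Equality holds for (6) and almost every $\theta$, since $\operatorname{logit}Z_j-\operatorname{logit}Z_1$ is constant within groups.

Typically the rank is full. The coefficients of $t,\dots,t^{d-1}$ in (7) form a homogeneous linear system in $\kappa$ and the non-constant coefficients of the $p_{jd}$. Suppose that near zero the first $d$ curves are linear with generic slopes, and that $\phi_{d+1,j}(t)=t\exp(t^j)$. The first $d$ curves force the $p_{jd}$ to be constant, and the next forces $\kappa=0$. The system depends rationally on the derivatives $\phi_{ij}^{(l)}(0)$, $l\le d$, so it has only the zero solution outside a proper algebraic set of these derivatives. There $\gamma$ must be constant, and $\Sigma$ is positive definite.

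For $d=2$ this has a curious consequence. The contrast between two groups has zero information, by Theorem 3(ii). A generic third group, with its own unknown effect, makes that contrast $\sqrt n$-estimable.

*Failure of the angle condition.* In (6), the variables $\exp(\mathrm i\omega\operatorname{logit}Z_j)$, $j=1,2$, differ by the factor $\exp\{\mathrm i\omega(\theta_{W1}-\theta_{W2})\}$. By Dirichlet's approximation theorem, this factor tends to one along a sequence $\omega\to\infty$, while both variances tend to one. So $Z_1$ and $Z_2$ have maximal correlation one. The components are unique up to constants by Theorem 1(iii), and the open mapping theorem then shows that $\mathcal H$ is not closed. The Corollary holds nevertheless.

## Appendix

### Proof of Theorem 1

*Logarithmic coordinates.* Put $t=e^{-s}$ and $z_j=e^{-y_j}$. Curve $i$ becomes $y_j=\psi_{ij}(s)$, where $\psi_{ij}(s)-s-c_{ij}$ and all its derivatives are $O(e^{-s})$.

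Relabel the covariates so that the permutation in A2 is the identity. Every cycle in the complete directed graph on $\{1,\dots,d\}$ with edge weights $c_{ij}-c_{ii}$ then has positive weight. This remains true after subtracting a small $2\delta>0$ from each edge. Shortest path distances therefore give numbers $e_j$ with $c_{ij}+e_j\ge c_{ii}+e_i+2\delta$ for $i\ne j$.

Shift $y_j$ by $e_j$, and parametrize curve $i\le d$ by $y_i$. These changes add constants to the rows and columns of $(c_{ij})$, which affects neither (5) nor the assertions to be proved. For a large $s_0$ we now have

$$\psi_{ii}(s)=s,\qquad\psi_{ij}(s)\ge s+\delta\qquad(i\le d,\ j\ne i,\ s\ge s_0). \tag{8}$$

Let $\psi_*f=(f\circ\psi^{-1})(\psi^{-1})'$. For $u=(u_j)_{j\le d}$ and $h=(h_i)_{i\le N}$, define

$$(Pu)_i=\sum_ju_j\circ\psi_{ij},\qquad(Mh)_j=\sum_i\psi_{ij*}h_i,\qquad(M_0h)_j=\sum_ih_i(\cdot-c_{ij}).$$

Thus $Pu$ is an additive function, and $Mh$ lists the marginals of the signed measure with densities $h_i$.

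For vector functions write $\langle x,h\rangle=\sum_i\int x_ih_i$ and $\|h\|_k=\max_{i,\,l\le k}\sup_se^s|h_i^{(l)}(s)|$. Say that $h$ has *depth* $s$ if it vanishes on $(-\infty,s]$. For $Pu\in\mathcal H$, $x\in L_2(q)$ and $h$ of depth $s_0$ with $\|h\|_0<\infty$, we have

$$\langle Pu,h\rangle=\langle u,Mh\rangle,\qquad|\langle x,h\rangle|\le C\|x\|\,\|h\|_0. \tag{9}$$

Call $w=(w_j)_{j\le d}$ *balanced* if all the integrals $\int w_j$ are equal. Both $Mh$ and $M_0h$ are balanced. Let $\mathcal B_k$ be the Banach space of balanced $C^k$ vectors of depth $s_0$ with $\|w\|_k<\infty$. The following lemma is the main step.

**Lemma 1.** *For some $k$, there is a linear map $V$ from $\mathcal B_k$ to continuous vectors of depth $s_0$ such that $MVw=w$ and $\|Vw\|_0\le C\|w\|_k$.*

*Proof.* We combine two approximate inverses of $M$. The first moves the error towards the corner of the cube, at an exponential cost. The second is accurate near the corner, but loses derivatives.

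*Step 1: an inverse of $M_0$.* Let $A(\zeta)$ be the $N\times d$ matrix with entries

$$A_{i1}=e^{-\zeta c_{i1}},\qquad A_{ij}=(e^{-\zeta c_{ij}}-e^{-\zeta c_{i1}})/\zeta\quad(j\ge2). \tag{10}$$

These are Laplace transforms of compactly supported measures. The $d\times d$ minors of $A$ are the functions in (5).

Hörmander's theorem [8], with the Paley–Wiener–Schwartz theorem, states the following. Finitely many Laplace transforms of compactly supported distributions on $\mathbb R$ generate the ring of all such transforms if the sum of their moduli has a lower bound of the form (5). So the constant 1 is a combination of the minors of $A$ with coefficients in this ring. Multiplying by the adjugate matrices gives an $N\times d$ matrix $\mathsf Q$ of compactly supported distributions whose transform satisfies $A^\top\hat{\mathsf Q}=I_d$. We may take $\mathsf Q$ real.

For balanced $w$, put $\tilde w_1=w_1$ and

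$$\tilde w_j(s)=\int_{-\infty}^s(w_j-w_1)=-\int_s^\infty(w_j-w_1),\qquad j\ge2.$$

Define $Qw=\mathsf Q*\tilde w$. Then $M_0Qw=w$, and $\|Qw\|_k\le C_k\|w\|_{k+\nu-1}$ for all $k$ and a fixed integer $\nu\ge1$. Also, $Q$ preserves compactness of supports. Fix $R$ such that $\mathsf Q$ is supported in $[-R,R]$ and $|\psi_{ij}(s)-s|\le R$ for $s\ge s_0$.

By the chain rule and the mean value theorem, if $h$ has depth $s\ge s_0$, then

$$\|(M-M_0)h\|_k\le C_ke^{-s}\|h\|_{k+1}. \tag{11}$$

Put $G=I-MQ=(M_0-M)Q$. If $w$ is balanced and has depth $s\ge s_0+2R$, then $Gw$ is balanced, has depth $s-2R$, and satisfies

$$\|Gw\|_k\le C_ke^{-s}\|w\|_{k+\nu}. \tag{12}$$

*Step 2: transport to the corner.* Let $Sw=(w_1,\dots,w_d,0,\dots,0)$ and $F=I-MS$. By (8),

$$(Fw)_j=-\sum_{i\le d,\ i\ne j}\psi_{ij*}w_i .$$

Thus $F$ preserves balance and increases the depth by $\delta$. For $w$ of depth $s\ge s_0$, the chain rule gives $\|Fw\|_k\le B(1+C_ke^{-s})\|w\|_k$, where $B=de^R$. Since $\sum_le^{-l\delta}<\infty$,

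$$\|F^nw\|_k\le C_kB^n\|w\|_k. \tag{13}$$

It is essential that $B$ does not depend on $k$.

Choose an integer $L$ with $Be^{-L\delta/2}\le1/2$. For $n\delta\ge2LR$, define

$$H_n=S\sum_{l<n}F^l+Q\sum_{l<L}G^lF^n .$$

Both sums telescope under $M$. Together with (12) and (13), this gives, for balanced $w$ of depth $s_0$,

$$MH_nw=w-G^LF^nw, \tag{14}$$

$$\|H_nw\|_0\le CB^n\|w\|_{L\nu},\qquad\|G^LF^nw\|_k\le C_kB^ne^{-nL\delta}\|w\|_{k+L\nu}. \tag{15}$$

Both $H_nw$ and $G^LF^nw$ have depth $s_0$.

*Step 3: higher frequencies are sent deeper.* Put $\lambda_n=\exp\{n\delta/(2\nu)\}$, and fix $k>L\nu$ with $B\lambda_1^{L\nu-k}<1$. Take $\chi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,k$. Let $J_n$ be convolution with $\lambda_n\chi(\lambda_n\cdot)$. It preserves balance and depth.

Given $w\in\mathcal B_k$ and a large $n_0$, write $w=\sum_{n\ge n_0}w^{(n)}$, where $w^{(n_0)}=J_{n_0}w$ and $w^{(n)}=(J_n-J_{n-1})w$ for $n>n_0$. Differentiating the kernel gives the first of the following bounds, and Taylor's formula gives the second:

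$$\|w^{(n)}\|_{k+L\nu}\le C\lambda_n^{L\nu}\|w\|_k\quad(n\ge n_0),\qquad\|w^{(n)}\|_{L\nu}\le C\lambda_n^{L\nu-k}\|w\|_k\quad(n>n_0).$$

Here $C$ does not depend on $n_0$. Define

$$Hw=\sum_{n\ge n_0}H_nw^{(n)},\qquad Kw=\sum_{n\ge n_0}G^LF^nw^{(n)} .$$

By (15) and the choice of $k$, the first series converges in $\|\cdot\|_0$, and $\|Hw\|_0\le C_{n_0}\|w\|_k$. By (15) and the choice of $L$,

$$\|Kw\|_k\le C\sum_{n\ge n_0}(Be^{-L\delta/2})^n\|w\|_k\le\tfrac12\|w\|_k$$

once $n_0$ is large enough. By (14), $MH=I-K$ on $\mathcal B_k$. So $V=H(I-K)^{-1}$ has the stated properties. ∎

*Proof of (iii).* If $w$ is supported near zero, apply Lemma 1 and (9) to the balanced vector that has $w$, transformed as a density, in position $j$ and zeros elsewhere. This gives (iii) for such $w$.

Return to the original coordinates. Let $b_j>0$ be the supremum of those $b\le1$ for which (iii) holds for component $j$ and all $w$ supported in $(0,b)$. Suppose that some $b_j<1$. By A3, there are $i$ and $j$ with

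$$\phi_{ij}^{-1}(b_j)<t^*:=\min_{l\ne j}\phi_{il}^{-1}(b_l).$$

Let $w$ have integral zero and compact support in $(0,\phi_{ij}(t^*))$, and put $h=(w\circ\phi_{ij})\phi_{ij}'$. Then

$$\int wm_j=\int h(t)\,m(\phi_i(t))\,dt-\sum_{l\ne j}\int(\phi_{il*}h)\,m_l. \tag{16}$$

Each $\phi_{il*}h$ has integral zero and compact support in $(0,b_l)$. So the right side is bounded by a multiple of $\|m\|$. This contradicts $\phi_{ij}(t^*)>b_j$, and proves (iii).

*Proof of (ii) near the origin.* We use logarithmic coordinates again. Let $x$ be smooth, and let $Pu^{(n)}\in\mathcal H$ converge to $x$ in $L_2(q)$. By Lemma 1 and (9),

$$\Lambda(w)=\lim_n\langle u^{(n)},w\rangle=\langle x,Vw\rangle$$

is a bounded functional on $\mathcal B_k$. It satisfies $\Lambda(Mh)=\langle x,h\rangle$ whenever $h$ has depth $s_0$, $\|h\|_0<\infty$ and $Mh\in\mathcal B_k$.

Suppose that $x=\gamma e^{-rs}+O(e^{-(r+1)s})$ for some $\gamma\in\mathbb R^N$ and integer $r\ge0$. Take $h\in C_c^\infty(\mathbb R)^N$ with $M_0h=0$, and put $h_\tau=h(\cdot-\tau)$. As $\tau\to\infty$, the vector $w=Mh_\tau$ has depth $\tau-O(1)$. By (11), $\|w\|_l=O(1)$ for every $l$. Since $w=MQ\sum_{l\le r}G^lw+G^{r+1}w$, (12) gives

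$$\langle x,h_\tau\rangle=\Lambda(w)=\sum_{l\le r}\langle x,QG^lw\rangle+\Lambda(G^{r+1}w)=O(e^{-(r+1)\tau}).$$

The left side equals $e^{-r\tau}\langle\gamma e^{-rs},h\rangle+O(e^{-(r+1)\tau})$. Hence $\langle\gamma e^{-rs},h\rangle=0$.

Apply this to $h-QM_0h$, for an arbitrary $h\in C_c^\infty(\mathbb R)^N$. We obtain $\langle\gamma e^{-rs},h\rangle=\langle\gamma e^{-rs},QM_0h\rangle$. For balanced $w$ of compact support, integration by parts shows that

$$\langle\gamma e^{-rs},Qw\rangle=\gamma^\top\hat{\mathsf Q}(r)\int e^{-rs}\tilde w(s)\,ds=\langle v,w\rangle .$$

Here $v_j(s)=\alpha_je^{-rs}$ if $r\ge1$, and $v_j(s)=\alpha_j-\kappa_js$ if $r=0$, for some constants $\alpha_j,\kappa_j$. Since $h$ is arbitrary,

$$\sum_jv_j(s+c_{ij})=\gamma_ie^{-rs}\qquad\text{for all }i.$$

This proves the last assertion of (ii). When $r=0$, it forces $\sum_j\kappa_j=0$. In either case $Pv$ is a smooth element of $\mathcal H$, and $x-Pv=O(e^{-(r+1)s})$.

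After finitely many such subtractions, we may assume that $x=O(e^{-rs})$, with $r$ as large as we wish. Take $Be^{-r\delta}<1$. For balanced $w\in C_c^\infty$ of depth $s_0$, apply $\Lambda$ to (14). By (12), (13) and (15),

$$\Lambda(w)=\sum_{l<n}\langle x,SF^lw\rangle+O(B^ne^{-r\delta n})+O(2^{-n}).$$

Letting $n\to\infty$ gives $\Lambda(w)=\langle u,w\rangle$, where

$$u=\sum_{l\ge0}(F^*)^l(x_1,\dots,x_d),\qquad(F^*u)_i=-\sum_{j\ne i}u_j\circ\psi_{ij}. \tag{17}$$

By (8), the $l$th term is bounded by $C(de^{-r\delta})^le^{-rs}$ on $[s_0,\infty)$. So $u$ is continuous and $O(e^{-rs})$.

For every test vector $h$ of depth $s_0+R$, we have $\langle x,h\rangle=\Lambda(Mh)=\langle Pu,h\rangle$. Hence $x=Pu$ on $(s_0+R,\infty)$. Adding back the subtracted terms gives the expansion in (ii). The functions obtained for different $r$ all represent $\Lambda$, so their components differ only by constants.

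*Proof of (i).* Let $x$ be smooth, zero on the first $d$ curves, and compactly supported in $(s_0+R,\infty)$ on the others. If $x\in\bar{\mathcal H}$, then (17) gives $u=0$, and so $x=0$. Since $N>d$, such functions $x$ form an infinite-dimensional space.

*Completion of (ii).* In the original coordinates, let $m^{(n)}\in\mathcal H$ converge to $x$. By (iii), $\Lambda_j(w)=\lim_n\int wm_j^{(n)}$ exists for all $w\in C_c^\infty(0,1)$ with integral zero. We have shown that near zero $\Lambda_j$ is represented by a continuous function $u_j$. Such a representative is unique up to a constant.

Let $(0,b_j)$ be the largest interval to which $u_j$ extends as a continuous representative. If some $b_j<1$, choose $i,j,t^*$ as in the proof of (iii), and pass to the limit in (16). Then $(x_i-\sum_{l\ne j}u_l\circ\phi_{il})\circ\phi_{ij}^{-1}$ represents $\Lambda_j$ on $(0,\phi_{ij}(t^*))$, a contradiction. So all $b_j=1$.

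The limit of (16) now shows that $x_i-\sum_ju_j\circ\phi_{ij}$ is constant on $(0,1)$. It vanishes near zero, hence everywhere. Finally, the local argument also applies at the corner $(1,\dots,1)$, and gives $u_j(z)=O(|\log(1-z)|)$ as $z\to1$. So each $u_j$ is square integrable, and $x\in\mathcal H$. ∎

### Proof of Theorem 2

Passing to $\phi^\theta$ translates the two arrays of log slopes by $\pm\theta$. For A2 it therefore suffices to consider Lebesgue almost every array $(c_{ij})$. The minimizing permutation is unique off finitely many hyperplanes.

To prove (5), let $\sigma_r(\zeta)$ be the smallest singular value of the upper left $(r+1)\times r$ block of the matrix $A$ in (10). We claim that, for almost every $c$ and each $r\le d$,

$$\sigma_r(\zeta)\ge C^{-1}(1+|\zeta|)^{-C} \tag{18}$$

on every vertical strip, with $C$ depending on the strip. This is clear for $r=1$. Assume it for $r-1$. Fix the first $r$ rows of $c$ outside a null set, and let $\Delta$ be the determinant of the upper left $r\times r$ block $A_r$.

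The function $f=\zeta^{r-1}\Delta$ is an exponential sum with distinct real exponents and coefficients $\pm1$. Its extreme terms dominate outside some vertical strip, so all its zeros lie in that strip. Its vertical translates form a normal family, none of whose limits vanishes identically. Hurwitz's theorem then bounds the number of zeros per unit height. Dividing out the nearby zeros shows that, on each strip,

$$|\Delta(\zeta)|\ge C^{-1}(1+|\zeta|)^{1-r}\min\{1,\operatorname{dist}(\zeta,\{\zeta_k\})\}^C, \tag{19}$$

where the $\zeta_k$ are the zeros of $\Delta$.

Let $v$ be a unit null vector of $A_r(\zeta_k)$. Applying row $r+1$ of the block to $v$ gives

$$D_k=e^{-\zeta_kc_{r+1,1}}\Big\{v_1+\sum_{j=2}^rv_j\frac{e^{-\zeta_ky_j}-1}{\zeta_k}\Big\},\qquad y_j=c_{r+1,j}-c_{r+1,1}.$$

Let row $r+1$ of $c$ range over a bounded box. The first factor is bounded away from zero, and the fractions are bounded, uniformly in $k$.

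If $v_2,\dots,v_r$ are all smaller in modulus than a suitable constant, then $|D_k|$ is bounded below. Otherwise some $|v_j|$, $j\ge2$, is bounded below. The derivative of the expression in braces with respect to $y_j$ is $-v_je^{-\zeta_ky_j}$. Its modulus is bounded below, and its argument changes by less than one on intervals of length $(1+|\zeta_k|)^{-1}$. In both cases, the set where $|D_k|\le\varepsilon$ has measure at most $C(1+|\zeta_k|)\varepsilon$.

Since $\sum_k(1+|\zeta_k|)^{-2}<\infty$, the Borel–Cantelli lemma shows that for almost every row,

$$|D_k|\ge C^{-1}(1+|\zeta_k|)^{-3}\quad\text{for all }k.$$

By interlacing, the second smallest singular value of $A_r(\zeta_k)$ is at least $\sigma_{r-1}(\zeta_k)$. Splitting a unit vector into parts parallel and orthogonal to $v$ gives

$$\sigma_r(\zeta_k)\ge C^{-1}\sigma_{r-1}(\zeta_k)|D_k| .$$

So (18) holds at the zeros. The entries of $A$ are bounded and Lipschitz on strips. Hence (18) extends to discs about the $\zeta_k$ of radius $C^{-1}(1+|\zeta_k|)^{-C}$. Outside these discs it follows from (19) and $\sigma_r\ge C^{-1}|\Delta|$. Fubini's theorem completes the induction.

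For $r=d$, (18) and the Cauchy–Binet formula give (5) on strips. Outside a wide strip, (5) follows from the dominant term of a single minor.

Next, suppose that A3 fails for $\phi^\theta$ at $b$. Then for each $i$ there are $j\ne l$, depending on $i$, with $b_j,b_l<1$ and

$$\theta_{ij}-\theta_{il}=\operatorname{logit}\phi_{ij}^{-1}(b_j)-\operatorname{logit}\phi_{il}^{-1}(b_l).$$

Fix one of the finitely many choices of these pairs. The $N$ left sides form a surjective linear function of $\theta$. The $N$ right sides depend smoothly on at most $d<N$ variables, so they range over a null subset of $\mathbb R^N$. Hence A3 holds for almost every $\theta$.

Finally, a given interior point lies on curve $i$ only for a null set of $(\theta_{ij})_{j\le d}$. By Fubini's theorem, the curves meet in $q$-null sets for almost every $\theta$, as A1 requires. ∎

### Proof of Theorem 3

(i) A function orthogonal to $\mathcal H$ defines signed measures on the curves, with densities $h_i\in L_1(\mathbb R)$ in the variable $\operatorname{logit}t$. Their marginals vanish, so their Fourier transforms satisfy

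$$\sum_ie^{\mathrm i\omega\theta_{ij}}\hat h_i(\omega)=0,\qquad j\le d .$$

For almost every $\theta$, $\det(e^{\mathrm i\omega\theta_{ij}})_{i,j\le N}$ is a non-zero entire function of $\omega$. So the $\hat h_i$ vanish off a discrete set, and $h=0$.

(ii), (iii) After transforming the second axis, the curves are graphs of maps $f_1=\mathrm{id},f_2,\dots,f_N$. Suppose there is a measurable set $D$ such that almost every point equals $f(t)$ for exactly one $t\in D$ and one reduced word $f$ in $f_2,\dots,f_N$.

Given $x\in L_2(q)$, write $x_i(t)=x(t,f_i(t))$. Put $u=0$ on $D$, and extend $u$ along reduced words by the rule

$$u(f_i(t))-u(t)=x_1(f_i(t))-x_i(t).$$

Let $u_n$ be $u$ truncated at $\pm n$. The additive function $u_n(z_1)+(x_1-u_n)(z_2)$ converges to $x$ almost everywhere. Truncation does not increase increments, so on curve $i$ the error is at most $2|x_1\circ f_i-x_i|$. By dominated convergence, $x\in\bar{\mathcal H}$.

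In case (ii), the fixed points of $f_2$ form a null set. For $D$, take one half-open interval with endpoints $t$ and $f_2(t)$ from each component of the complement.

For (iii), we use the standard realization of an ordered group on an interval. Give the free group on $N-1$ generators a left-invariant order. Arrange intervals $I_f$ in $[0,1]$ in this order, with lengths proportional to $(4N)^{-|f|}$ and summing to one, where $|f|$ is the word length. Let the generator $f_i$ map each $I_f$ affinely onto $I_{f_if}$. These maps preserve order and have slopes $(4N)^{\pm1}$, so they extend to increasing bi-Lipschitz maps of $[0,1]$. Take $D$ to be the interval of the identity. ∎

### Proof of Theorem 4

All inner products in this proof are those of $\mathcal K$. Write $\mu_a=\langle a,\Phi\rangle$, where $\Phi=\Phi(\mathbf X,\mathbf Z)$ is a bounded element of $\mathcal K$. Let $\mathbb P_n$ denote the sample mean, and put

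$$\Gamma=E(\Phi\otimes\Phi),\qquad\Gamma_n=\mathbb P_n(\Phi\otimes\Phi),\qquad B_n=\Gamma_n+n^{-1}I,\qquad\hat r=B_n^{-1}E(\rho\Phi).$$

The normal equations give

$$\Psi(\hat a)-\Psi(a^0)=\mathbb P_n(\epsilon\mu_{\hat r})-n^{-1}\langle\hat r,a^0\rangle. \tag{20}$$

Let $U_n=\sqrt n\{\mathbb P_n(\rho\Phi)-E(\rho\Phi)\}$, which is $O_p(1)$. Since $\Gamma_n\to\Gamma$ in operator norm in probability, for fixed $J\le n$ we have

$$\langle U_n,(n\Gamma_n+I)^{-1}U_n\rangle\le\langle U_n,(J\Gamma+I)^{-1}U_n\rangle+o_p(1).$$

The first term on the right has mean at most $E\{\rho^2\langle\Phi,(J\Gamma+I)^{-1}\Phi\rangle\}$. This tends to zero as $J\to\infty$, by dominated convergence, because $\Phi$ is almost surely orthogonal to $\ker\Gamma$. So the left side is $o_p(1)$.

For fixed $r\in\mathcal K$,

$$B_n(\hat r-r)=-n^{-1/2}U_n+\mathbb P_n\{(\rho-\mu_r)\Phi\}-n^{-1}r .$$

Applying $B_n^{-1/2}$ and taking norms gives

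$$\big\{\mathbb P_n(\mu_{\hat r}-\mu_r)^2+n^{-1}\|\hat r-r\|_{\mathcal K}^2\big\}^{1/2}\le\{E(\rho-\mu_r)^2\}^{1/2}+o_p(1).$$

The first term on the right can be made arbitrarily small by the choice of $r$. Hence $\mathbb P_n(\mu_{\hat r}-\rho)^2=o_p(1)$ and $\|\hat r\|_{\mathcal K}=o_p(\sqrt n)$. By Chebyshev's inequality conditionally on the covariates, (20) equals $\mathbb P_n(\epsilon\rho)+o_p(n^{-1/2})$. The central limit theorem gives the first assertion. The second follows with $\Psi(a)=v^\top\beta$ and $\rho=v^\top\Sigma^{-1}(\mathbf X-\eta)$. ∎
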